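\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\fat}{\operatorname{fat}}
\newcommand{\sgn}{\operatorname{sgn}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\norm}[1]{\left\|{#1}\right\|}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{A Nearly Linear Fat-Shattering Bound for Sigmoid Networks with Unrestricted Weights, with Applications to Regression and Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

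\begin{abstract}
Sigmoid networks are usually analyzed under a bound on their weights, although a network that computes a bounded function can have arbitrarily large weights that cancel. For one hidden layer with $N$ units, $W$ parameters and unrestricted weights, the available distribution-free complexity bound is the $O(W^2N^2)$ bound of Karpinski and Macintyre. In this paper, we show that the networks bounded by $B$ on $\R^d$ have fat-shattering dimension $O(W\log N+W\log\log(B/\gamma))$ at scale $\gamma$, with no condition on any weight. This order is attained over a range of scales, and it gives a risk bound of order $W/n$, up to logarithms, for least squares under every input distribution. The proof uses the complex poles of the activation function to limit the cancellation among hidden units. The same estimate gives a Bernstein inequality: the Lipschitz constant of a network is $O(\log N)$ times the product of its supremum norm and the total size of its hidden weights, whatever its output weights are. This inequality is optimal up to the logarithm and implies a converse approximation theorem.
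\end{abstract}

\section{Introduction}
Networks with one hidden layer of sigmoid units are among the oldest models in machine learning, and a basic question about them is how many observations are needed to learn one. A parameter count suggests that the answer should be roughly proportional to the number $W$ of weights. For piecewise polynomial activation functions this is true up to a logarithm \citep{bmm1998}. For the sigmoid, the general upper bound is $O(W^2N^2)$, where $N$ is the number of hidden units \citep{km1997}, and the gap between the two is a long-standing problem \citep[Chapter 8]{ab1999}. One difficulty is that the function does not control the parameters. Two nearly equal units with huge output weights of opposite signs compute a bounded difference quotient, and many units can cancel in more complicated ways. Such near-dependence is unavoidable in wide networks \citep{bgg2026}.

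Existing nearly linear bounds restrict either the weights or the inputs. The covering number bounds in \citet[Chapter 14]{ab1999}, the margin bounds of \citet{bartlett1998} and the sieve estimators of \citet{cw1999} all require a bound on the output weights. \citet{bw1996} allowed arbitrary weights but required inputs in $\{-D,\ldots,D\}^d$, and obtained the order $O(W\log(WD))$. Their method turns the network into a rational function by an exponential change of variables. The same substitution appears in recent work on Boolean inputs \citep{lrww2026} and on rational hidden weights \citep{ll2026}. It is not available when the inputs and the weights are arbitrary real numbers.

It is natural to restrict only the function that the network computes. \citet{shmalo2026} did so for piecewise linear activations, where the coefficient of each kink is bounded by the Lipschitz constant of the function, and pointed out that difference quotients obstruct this argument for smooth activations. \citet{bgmp2026} described limits of colliding $\tanh$ units by divided differences. The complex poles of the sigmoid have been used to prove identifiability and independence of units \citep{fefferman1994,gt2026}. For our purpose, arguments of these two kinds must be made quantitative in $N$ and uniform over all weights. The same obstacle arises in approximation theory, where converse theorems rest on Bernstein inequalities. For Gaussian networks, \citet{mhaskar2005} proved such an inequality under a separation condition on the centers, and \citet{erdelyi2006} removed that condition on the real line. We are not aware of a counterpart of the correct order for sigmoid networks.

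In this paper, we settle the scale-sensitive form of the sample complexity problem for one hidden layer. We prove that the sigmoid networks bounded by $B$ on $\R^d$ have fat-shattering dimension
\[
O\big(W\log(N+2+\log(B/\gamma))\big)
\]
at scale $\gamma$, for arbitrary real weights and inputs, and that this order is attained over a range of $\gamma$. We also prove a Bernstein inequality that does not involve the output weights and is optimal up to a factor $\log N$. Both results come from one estimate. If nearly equal units are grouped together, then the moments of the output weights in each group are at most $e^{O(N^4)}$ times the supremum norm of the network. Our bounds depend on this factor only through its iterated logarithm. The pseudo-dimension, which corresponds to $\gamma\to0$, is not determined by our results.

Section 2 states the cancellation estimate and its consequence for a change of activation function. Section 3 derives the fat-shattering bound and the risk bound. Section 4 contains the Bernstein inequality and the converse theorem, and Section 5 discusses what remains open. The two theorems of Section 2 are proved in the supplementary materials.

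\section{Cancellation Among Hidden Units}
We use the activation function
\[
\sigma(y)=\tanh(\pi y/2).
\]
It is odd and has period $2\ii$. Its poles are the points $\ii l$ with $l$ an odd integer, and each is simple with residue $2/\pi$. Let $\F_N$ be the class of all networks
\begin{equation}\label{eq:net}
f(x)=a_0+\sum_{j=1}^Na_j\sigma(w_j^Tx+b_j),\qquad x\in\R^d,
\end{equation}
with arbitrary $a_j,b_j\in\R$ and $w_j\in\R^d$. The logistic function and $\tanh$ generate the same class. There are $W=N(d+2)+1$ parameters. We write $\norm{f}_\infty$ for the supremum of $|f|$ over $\R^d$ and set
\[
\F_{N,B}=\{f\in\F_N:\norm{f}_\infty\le B\}.
\]
The letter $C$ denotes absolute constants whose values may change from line to line.

First consider $d=1$. After absorbing constant units into $a_0$ and using that $\sigma$ is odd, we can write a network as
\begin{equation}\label{eq:uni}
f(x)=a_0+\sum_{j=1}^Na_j\sigma\left(\frac{x-t_j}{s_j}\right),\qquad t_j\in\R,\quad s_j>0.
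\end{equation}
By Chebyshev's estimates for the primes, there is an integer $R=R(N)$ with
\[
200N\le R\le CN\log(2N)
\]
such that $(R,2R]$ contains at least $2N$ primes. Fix such an $R$ and put $\delta=R^{-7}$. We say that units $j$ and $j'$ are \emph{adjacent} if
\[
|\log(s_j/s_{j'})|\le\delta\quad\text{and}\quad|t_j-t_{j'}|\le\delta\max(s_j,s_{j'}).
\]
A \emph{cluster} is a connected component of the resulting graph. In each cluster $H$, choose one unit and denote its parameters by $(t_H,s_H)$. For $j\in H$, define
\[
u_j=\frac{t_j-t_H}{s_H},\qquad v_j=\frac{s_j}{s_H}-1,\qquad\alpha_j=a_j(1+v_j).
\]
Any two units of $H$ are joined by a path with fewer than $N$ edges, so
\begin{equation}\label{eq:radius}
|u_j|,\,|v_j|\le2N\delta\le R^{-6}/100.
\end{equation}
We measure the size of a cluster by its moments,
\[
\mm(H)=\max_{\substack{k,k'\ge0\\k+k'<N}}\bigg|\sum_{j\in H}\alpha_ju_j^kv_j^{k'}\bigg|.
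\]

\begin{theorem}\label{thm:moments}
For every network \eqref{eq:uni} and each of its clusters $H$,
\[
\mm(H)\le e^{CN^4}\norm{f}_\infty.
\]
\end{theorem}

\begin{remark}
\begin{enumerate}[(i)]
\item No such bound holds for the individual weights, as the networks $(\sigma(x+b)-\sigma(x))/b$ show when $b\to0$.
\item The theorem assumes nothing about the locations $t_j$ or the scales $s_j$. In particular, the ratios of the scales can be arbitrarily large.
\item We have not tried to optimize the exponent $N^4$. Any polynomial in $N$ would give the same results in Sections 3 and 4.
\end{enumerate}
\end{remark}

Theorem \ref{thm:moments} implies that weights which cancel for $\sigma$ also cancel for every other sufficiently regular odd activation function, in any dimension. For $h\in C^N(\R)$, let
\[
[h]_N=\sup_{y\in\R}\sum_{k=0}^{N-1}\frac{(1+|y|)^k|h^{(k)}(y)|}{k!}.
\]

\begin{theorem}\label{thm:transfer}
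Let $h\in C^N(\R)$ be odd with $[h]_N<\infty$. For every $d\ge1$ and every network \eqref{eq:net} in which all $w_j$ are nonzero,
\[
\sup_{x\in\R^d}\bigg|\sum_{j=1}^Na_jh(w_j^Tx+b_j)\bigg|\le e^{CN^4}[h]_N\norm{f}_\infty.
\]
\end{theorem}

Every $f\in\F_N$ has a representation with all $w_j\ne0$, because a constant unit can be absorbed into $a_0$ and replaced by a unit with $a_j=0$.

\section{An Application to Sample Complexity}
We begin with the definitions. A class $\F$ \emph{$\gamma$-shatters} the points $x_1,\ldots,x_m$ if there are $r_1,\ldots,r_m\in\R$ such that, for every $y\in\{-1,1\}^m$, some $f\in\F$ satisfies $y_i(f(x_i)-r_i)\ge\gamma$ for all $i$. The fat-shattering dimension $\fat_\gamma(\F)$ is the largest such $m$. The pseudo-dimension is defined in the same way, with the requirement that $f(x_i)>r_i$ exactly when $y_i=1$. For a function $\tau:\R\to\R$, let $f^\tau$ be the network \eqref{eq:net} with the same weights and with $\tau$ in place of $\sigma$, and let $\F_N^\tau$ be the class of all such networks.

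The first step is to replace $\sigma$ by a single piecewise polynomial that works for all weights at once.

\begin{prop}\label{prop:spline}
Let $0<\varepsilon\le1$. There is a continuous function $\tau$, depending only on $N$ and $\varepsilon$, which is a polynomial of degree at most $C(N^4+\log(1/\varepsilon))^3$ on each of five intervals covering $\R$, such that
\[
\norm{f-f^\tau}_\infty\le\varepsilon\norm{f}_\infty
\]
for every network \eqref{eq:net} in which all $w_j$ are nonzero.
\end{prop}

\begin{proof}
Let $A=\lceil C_1(N^4+\log(1/\varepsilon))\rceil$, where $C_1$ is a sufficiently large absolute constant.

We have $|\sigma|\le1$ in the strip $|\Im z|\le1/2$, which contains the ellipse with foci $\pm2A$ and semi-minor axis $1/2$. By Bernstein's estimate, the $n$th Chebyshev coefficient of $\sigma$ on $[-2A,2A]$ is at most $2e^{-n/(5A)}$ in absolute value. Let $Q$ be the Chebyshev series truncated at degree $A^3$. It is an odd polynomial. By Markov's inequality for polynomials, for $k<N$ and $|y|\le2A$,
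\[
|(\sigma-Q)^{(k)}(y)|\le\sum_{n>A^3}2n^{2N}e^{-n/(5A)}\le\sum_{n>A^3}2e^{-n/(10A)}\le e^{-A}.
\]
For $|y|\ge A$, Cauchy's estimate on the unit disc centered at $y$ gives
\[
|(\sigma-\sgn)^{(k)}(y)|\le Ck!\,e^{-\pi|y|}.
\]

Let $\chi$ be the even function that equals $0$ on $[0,A]$, equals $1$ on $[2A,\infty)$, and has derivative proportional to $(y-A)^N(2A-y)^N$ on $[A,2A]$. Then $\chi\in C^N(\R)$ and $0\le\chi\le1$. Markov's inequality gives $|\chi^{(k)}|\le(18N^2/A)^k\le1$ for $k\le N$. Define
\[
\tau=(1-\chi)Q+\chi\sgn.
\]
This function has breakpoints $\pm A$ and $\pm2A$, and its pieces have degree at most $2A^3$. The difference
\[
h=\sigma-\tau=(1-\chi)(\sigma-Q)+\chi(\sigma-\sgn)
\]
is odd and belongs to $C^N(\R)$. By the Leibniz rule, for $k<N$,
\[
\frac{|h^{(k)}(y)|}{k!}\le Ce^{-A}1\{|y|\le2A\}+Ce^{-\pi|y|}1\{|y|\ge A\}.
\]
Hence $[h]_N\le CN(1+2A)^Ne^{-A}\le e^{-A/2}$. The claim follows from Theorem \ref{thm:transfer}.
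\end{proof}

The next lemma is the counting argument of \citet{bmm1998}. We include it for completeness.

\begin{lemma}\label{lem:pdim}
For the function $\tau$ of Proposition \ref{prop:spline}, the pseudo-dimension of $\F_N^\tau$ is at most
\[
CW\log\big(N+2+\log(1/\varepsilon)\big).
\]
\end{lemma}

\begin{proof}
We use the following form of Warren's bound \citep[Theorem 8.3]{ab1999}. If $p_1,\ldots,p_m$ are polynomials of degree at most $D\ge1$ in $W\le m$ real variables, then the vector $(1\{p_i>0\})_{i\le m}$ takes at most $2(2emD/W)^W$ values.

Let $D$ bound the degrees of the pieces of $\tau$. Fix $m\ge W$ points $x_i$ and thresholds $r_i$. Comparing each $w_j^Tx_i+b_j$ with the four breakpoints divides the parameter space into at most $2(8emN/W)^W$ sets. On each of these sets, the quantities $f^\tau(x_i)-r_i$ are fixed polynomials of degree at most $D+1$ in the parameters. If all $2^m$ patterns occur, then
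\[
2^m\le4\left(\frac{8emN}{W}\right)^W\left(\frac{2em(D+1)}{W}\right)^W.
\]
Thus $2^{m/W}\le CND(m/W)^2$, which gives $m\le CW\log(2ND)$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:fat}
For all $N,d\ge1$ and $0<\gamma\le B$,
\[
\fat_\gamma(\F_{N,B})\le CW\log\big(N+2+\log(B/\gamma)\big).
\]
\end{theorem}

\begin{proof}
Apply Proposition \ref{prop:spline} with $\varepsilon=\gamma/(2B)$. Every $f\in\F_{N,B}$ is uniformly within $\gamma/2$ of a member of $\F_N^\tau$. If $y_i(f(x_i)-r_i)\ge\gamma$, then $y_i(f^\tau(x_i)-r_i)\ge\gamma/2>0$. Therefore $\fat_\gamma(\F_{N,B})$ is at most the pseudo-dimension of $\F_N^\tau$, and Lemma \ref{lem:pdim} applies.
\end{proof}

The constructions of \citet{baum1988} and \citet{sakurai1993} for threshold networks give corresponding lower bounds.

\begin{prop}\label{prop:lower}
\begin{enumerate}[(i)]
\item If $\gamma\le B/(2N)$, then $\fat_\gamma(\F_{N,B})\ge d\lfloor N/2\rfloor$.
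\item If $\gamma\le B/(2(N+2)!)$ and $8\le N\le2^{d/2-2}$, then $\fat_\gamma(\F_{N,B})\ge(dN/8)\log_2(N/4)$.
\end{enumerate}
\end{prop}

\begin{proof}
\begin{enumerate}[(i)]
\item Take $\lfloor N/2\rfloor$ groups of $d$ points, all in general position, and fix a labeling. For each group, choose an affine function $\ell$ that vanishes on the group and at none of the other points. Choose also an affine function $\ell'$ that equals $0$ at the positive points of the group and $1$ at its negative points. As $\lambda\to\infty$, the function
\[
\sigma(\lambda^2\ell+\lambda\ell'+1)-\sigma(\lambda^2\ell+\lambda\ell'-1)
\]
tends to $2\sigma(1)$ at the positive points of the group and to $0$ at all the other points. The sum over the groups is bounded by $N$. Since $\sigma(1)>1/2$, for large $\lambda$ it realizes the labeling with margin $1/2$ around $r_i=\sigma(1)$. Now multiply by $B/N$.

\item For $d\ge3$ and $N\le2^{d/2-2}$, two-layer threshold networks with $N$ hidden units shatter a set of at least $(dN/8)\log_2(N/4)$ points of $\R^d$ (\citealp{sakurai1993}; \citealp[Theorem 6.4]{ab1999}). Fix a labeling $y$. After a small change of the biases, all $w_j^Tx_i+b_j$ are nonzero, and the system
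\[
y_i\Big(a_0+\sum_ja_j\sgn(w_j^Tx_i+b_j)\Big)\ge1\quad\text{for all }i
\]
is feasible in $(a_0,\ldots,a_N)$. Its coefficients are $\pm1$. By Cramer's rule, a basic solution has $|a_j|\le(N+1)!$, and hence $\sum_j|a_j|\le(N+2)!$. Replacing $\sgn(\cdot)$ by $\sigma(\lambda\,\cdot)$ with $\lambda$ large preserves a margin of $1/2$. Now multiply by $B/(N+2)!$.\qedhere
\end{enumerate}
\end{proof}

\begin{remark}
Fix $c>1$ and suppose that $8\le N\le2^{d/2-2}$. Theorem \ref{thm:fat} and Proposition \ref{prop:lower} show that $\fat_\gamma(\F_{N,B})$ has exact order $W\log N$ whenever $2(N+2)!\le B/\gamma\le\exp(N^c)$.
\end{remark}

We turn to regression. Let $(X_1,Y_1),\ldots,(X_n,Y_n)$ be independent copies of $(X,Y)\in\R^d\times[-1,1]$, where $X$ has an arbitrary distribution $\mu$. Write $f_0(x)=\mathbb{E}[Y\mid X=x]$ and
\[
L_n(f)=\frac1n\sum_{i=1}^n(Y_i-f(X_i))^2.
\]
Let $\bar\F_{N,B}$ consist of the functions in $\F_{N,B}$ clipped to $[-1,1]$. Let $\hat f_n\in\bar\F_{N,B}$ be any measurable estimator that minimizes $L_n$ over this class up to $1/n$.

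\begin{corollary}\label{cor:regression}
For $B\ge1$ and $n\ge2$,
\[
\mathbb{E}\|\hat f_n-f_0\|_{L_2(\mu)}^2\le2\inf_{f\in\F_{N,B}}\norm{f-f_0}_{L_2(\mu)}^2+\frac{CW\log n}{n}\log\big(N+2+\log(Bn)\big).
\]
\end{corollary}

\begin{proof}
By \citet[Corollary 3]{haussler1995}, a class of $[-1,1]$-valued functions with pseudo-dimension at most $V$ has a $u$-cover of size $e(V+1)(4e/u)^V$ in $L_1$ of any probability measure. Take $u=1/(160n)$ and $\varepsilon=u/B$. Clipping is monotone and $1$-Lipschitz, so it increases neither the pseudo-dimension nor the error in Proposition \ref{prop:spline}. Together with Lemma \ref{lem:pdim}, this shows that $\bar\F_{N,B}$ has $1/(80n)$-covers of size at most $\exp(CV\log n)$, where $V=CW\log(N+2+\log(Bn))$.

Let $\mathcal N_1(u)$ be the supremum over samples of the empirical $L_1$ covering number of $\bar\F_{N,B}$ at radius $u$, and put
\[
Z=\|\hat f_n-f_0\|_{L_2(\mu)}^2-2\big(L_n(\hat f_n)-L_n(f_0)\big).
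\]
Theorem 11.4 of \citet{gkkw2002} states, for responses and functions bounded by $1$, that
\[
\mathbb{P}(Z\ge t)\le14\,\mathcal N_1(t/80)\,e^{-nt/5136},\qquad t>0.
\]
Integrating the minimum of this bound and $1$ over $t\ge1/n$ gives $\mathbb{E}Z\le CV(\log n)/n$. Finally, since $|f_0|\le1$, the definition of $\hat f_n$ gives
\[
\mathbb{E}\big[L_n(\hat f_n)-L_n(f_0)\big]\le\inf_{f\in\F_{N,B}}\norm{f-f_0}_{L_2(\mu)}^2+\frac1n.\qedhere
\]
\end{proof}

For example, one may take $B=e^n$. For $N\le n$, the estimation error is then $O(W(\log n)^2/n)$.

\section{An Application to Bernstein Inequalities}
Differentiating \eqref{eq:net} term by term bounds the gradient by a multiple of $\sum_j|a_j|\norm{w_j}_2$, which says nothing when large output weights cancel. We now remove the output weights from this bound. As in Bernstein inequalities for rational functions \citep{be1996}, each pole contributes the reciprocal of its distance from the real axis. The poles of a sigmoid give a harmonic series, and Theorem \ref{thm:moments} allows us to stop this series after polynomially many terms. We write $\partial_\theta$ for the derivative in the direction $\theta$.

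\begin{theorem}\label{thm:bernstein}
For every network \eqref{eq:net}, every $\theta\in\R^d$ and every integer $k\ge1$,
\[
\|\partial_\theta^kf\|_\infty\le k!\,\bigg(C\log(2N)\sum_{j=1}^N|w_j^T\theta|\bigg)^k\norm{f}_\infty.
\]
\end{theorem}

\begin{proof}
By restricting $f$ to lines in the direction $\theta$, it suffices to treat \eqref{eq:uni} with $\norm{f}_\infty=1$. Put $S=\sum_j1/s_j$, $s=\min_js_j$ and $L=R^4$.

We first choose a horizontal line that avoids the poles. We claim that there is $\Upsilon\in[Ls,2Ls]$ such that, for every cluster $H$, the number $\Upsilon/s_H$ is at distance at least $1/R$ from the odd integers. If $s_H\ge4Ls$, then $\Upsilon/s_H\le1/2$ and $H$ excludes nothing. Otherwise $\Upsilon/s_H$ ranges over an interval of length $\lambda>1/4$, and the excluded part has length at most $(2/R)(\lambda/2+2)\le17\lambda/R$. Since $17N/R<1$, the claim follows.

Next we bound $f$ on this line. Let $\Im z=\Upsilon$, fix a cluster $H$, and put $y=(z-t_H)/s_H$, so that $0<\Im y\le2L$. The contribution of $H$ to $f(z)$ is $\sum_{j\in H}\alpha_jg(u_j,v_j)$, where
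\[
g(u,v)=\frac{\sigma(y')}{1+v},\qquad y'=\frac{y-u}{1+v}.
\]
For complex $u,v$ with $|u|,|v|\le R^{-6}$, we have $|y'-y|\le2R^{-6}(1+|y|)$. If $|\Re y|\le2L$, this is at most $1/(2R)$. If $|\Re y|>2L$, it is at most $|\Re y|/2$. In both cases $y'$ is at distance at least $1/(2R)$ from the poles of $\sigma$, so $g$ is holomorphic there and $|g|\le CR$. By \eqref{eq:radius} and Lemma \ref{lem:kergin} in the supplementary materials, applied with $r=R^{-6}/2$, the contribution of $H$ is at most $CR(12R^6)^N\mm(H)$. Moreover $|a_0|\le1$, because $a_0$ is the average of the limits of $f$ at $\pm\infty$. Theorem \ref{thm:moments} now gives
\[
|f(z)|\le e^{CN^4}\qquad\text{when }\Im z=\Upsilon.
\]

Let $\mathcal Z$ be the finite list of points $t_j+\ii ls_j$ with $l$ odd and $0<ls_j<\Upsilon$, and let
\[
\Pi(z)=\prod_{\zeta\in\mathcal Z}\frac{z-\zeta}{z-\bar\zeta}.
\]
We have $|\Pi|\le1$ in the closed upper half-plane. The function $\Pi f$ is holomorphic and bounded in the strip $0\le\Im z\le\Upsilon$. Since $\Upsilon\ge N^4s\ge N^4/S$, the three lines theorem gives
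\[
|(\Pi f)(x+\ii\xi)|\le e^{CN^4\xi/\Upsilon}\le e^{CS\xi},\qquad0\le\xi\le\Upsilon.
\]
If $z=x+\ii\xi$ with $0\le\xi\le1/(2S)$, then $\xi\le(\Im\zeta)/2$ for every $\zeta\in\mathcal Z$, and hence
\[
\left|\frac{z-\bar\zeta}{z-\zeta}\right|\le\frac{\Im\zeta+\xi}{\Im\zeta-\xi}\le e^{3\xi/\Im\zeta}.
\]
Every point of $\mathcal Z$ has $l\le2L$, so
\[
\sum_{\zeta\in\mathcal Z}\frac1{\Im\zeta}\le S\sum_{l=1}^{2L}\frac1l\le CS\log(2N).
\]
Combining these bounds and using $f(\bar z)=\overline{f(z)}$, we obtain
\[
|f(x+\ii\xi)|\le e^{\Omega|\xi|}\qquad\text{for }|\xi|\le1/(2S),
\]
where $\Omega=CS\log(2N)\ge2S$. Cauchy's estimate on a disc of radius $1/\Omega$ gives $|f^{(k)}(x)|\le e\,k!\,\Omega^k$, which proves the theorem.
\end{proof}

\begin{remark}\label{rem:sharp}
The case $k=1$ is optimal up to the logarithm. Since $\sigma'=(\pi/2)(1-\sigma^2)$, the derivative $\sigma^{(k)}$ is a polynomial in $\sigma$ of degree exactly $k+1$. Thus $1,\sigma,\ldots,\sigma^{(N-1)}$ span the polynomials in $\sigma$ of degree at most $N$. By taking finite differences in the bias, each such polynomial is a limit in $C^1(\R)$ of networks with $N$ units and $w_j=1$. For the Chebyshev polynomial $T_N$, the function $T_N\circ\sigma$ is bounded by $1$, while
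\[
\norm{(T_N\circ\sigma)'}_\infty=\frac\pi2N\max_\phi|\sin(N\phi)\sin\phi|\ge N=\sum_j|w_j|.
\]
\end{remark}

\begin{remark}
\citet{sjsl2022} pass from $L_2$ errors to gradient errors by combining the Gagliardo--Nirenberg inequality with a derivative bound that is proportional to $\sum_j|a_j|$. Theorem \ref{thm:bernstein} makes their step available without a bound on the output weights. On $\mathcal X=[-1,1]^d$ and for $k\ge2$, that inequality reads
\[
\norm{\nabla g}_{L_2(\mathcal X)}\le C_{k,d}\left(\norm{g}_{L_2(\mathcal X)}^{1-1/k}\|\nabla^kg\|_{L_2(\mathcal X)}^{1/k}+\norm{g}_{L_2(\mathcal X)}\right).
\]
If $f_1,f_2\in\F_{N,B}$ have hidden weights with $\norm{w_j}_2\le M$, where $M\ge1$, it gives
\[
\norm{\nabla(f_1-f_2)}_{L_2(\mathcal X)}\le C_{k,d}\,NM\log(2N)\,B^{1/k}\norm{f_1-f_2}_{L_2(\mathcal X)}^{1-1/k}.
\]
\end{remark}

Approximation with bounded hidden weights and very large output weights is the mechanism behind the rates of \citet{mhaskar1996}. Theorem \ref{thm:bernstein} yields a converse theorem for this kind of approximation on $\R^d$. For a bounded function $g$, define
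\[
E_N(g)=\inf\Big\{\norm{g-f}_\infty:f\text{ of the form \eqref{eq:net} with }\max_j\norm{w_j}_2\le1\Big\}.
\]
For non-integer $r>0$, let $C^r(\R^d)$ denote the space of functions with finite H\"older norm of order $r$.

\begin{corollary}\label{cor:converse}
\begin{enumerate}[(i)]
\item If $E_N(g)=O(N^{-\kappa})$ for some $\kappa>0$, then $g\in C^r(\R^d)$ for every non-integer $r<\kappa$.
\item If $d=1$ and $g\in C^r(\R)$ has compact support, then $E_N(g)=O(N^{-r})$.
\end{enumerate}
Hence, for compactly supported functions on $\R$, the approximation exponent equals the H\"older exponent.
\end{corollary}

\begin{proof}
\begin{enumerate}[(i)]
\item For $n\ge1$, choose an admissible network $f_n$ with $2^n$ units and error $O(2^{-n\kappa})$. The difference $f_{n+1}-f_n$ is an admissible network with $3\cdot2^n$ units. By Theorem \ref{thm:bernstein} and polarization, its partial derivatives of order $k$ are $O(2^{-n\kappa}(n2^n)^k)$. Interpolating between $k=\lfloor r\rfloor$ and $k=\lfloor r\rfloor+1$ shows that its H\"older norm of order $r$ is $O(2^{-n\kappa}(n2^n)^r)$. This is summable when $r<\kappa$, so $g=f_1+\sum_n(f_{n+1}-f_n)$ belongs to $C^r(\R^d)$.

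\item The function $g\circ\sigma^{-1}$ vanishes near $\pm1$ and belongs to $C^r([-1,1])$. By Jackson's theorem, it is within $O(N^{-r})$ of a polynomial $Q$ of degree $N$. By Remark \ref{rem:sharp}, $E_N(Q\circ\sigma)=0$.\qedhere
\end{enumerate}
\end{proof}

\section{Discussion}
Bounds on the weights are usually imposed on sigmoid networks to control their complexity. We have shown that, for one hidden layer, a bound on the function is enough. It gives a nearly linear fat-shattering dimension for arbitrary real weights and inputs, and the bound on the function enters only through an iterated logarithm. Together with the hidden weights, it also controls every derivative of the network.

The results have three limitations. First, they do not determine the pseudo-dimension of $\F_N$. They show where any excess must come from: if $m$ points are shattered and $m/(W\log(2N))$ exceeds a large constant, then the ratio of margin to supremum norm is at most $\exp(-e^{m/(CW)})$. Second, the supremum norm is taken over all of $\R^d$. Our proof examines each cluster near its own transition point, so it does not cover networks that are only known to be bounded on a compact set. Third, we do not know whether the factor $\log(2N)$ in Theorem \ref{thm:bernstein} is necessary.

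The proof uses the fact that the poles of a unit form an arithmetic progression. This structure is lost in a second hidden layer, and deeper networks appear to need a different argument.

\newpage
\section*{Supplementary Materials}
\subsection*{Proof of Theorem \ref{thm:moments}}
Throughout this section, $l$ denotes a positive odd integer, and
\[
z_{j,l}=t_j+\ii ls_j
\]
is called the pole of unit $j$ at level $l$. We recover the moments of a cluster by integrating $f$ against rational test functions. A test function vanishes at the unwanted poles of low level and is small at the poles of high level. This combination of exact annihilation with a high power is in the spirit of the power sum method of \citet{turan1984}. The use of divisibility to find poles that units do not share goes back to the identifiability arguments cited in the introduction.

The substitution $x\mapsto t+sx$ with $s>0$ does not change the clusters, their sizes or $\norm{f}_\infty$. We call a cluster $G$ \emph{normalized} if $t_G=0$ and $s_G=1$. In that case
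\begin{equation}\label{eq:node}
z_{j,p}-\ii p=u_j+\ii pv_j,\qquad j\in G.
\end{equation}
Put $\eta=\delta/8$. For a prime $p\in(R,2R]$, define the list of unwanted poles
\[
\mathcal Z_p=\big(z_{j',l}:\ 1\le j'\le N,\ l<3R,\ (j',l)\notin G\times\{p\}\big).
\]
It has at most $2NR$ entries. We call $p$ \emph{good} if $|\zeta-z_{j,p}|>2\eta$ for all $\zeta\in\mathcal Z_p$ and all $j\in G$.

\begin{lemma}\label{lem:primes}
If $G$ is normalized, then at least $N$ primes in $(R,2R]$ are good.
\end{lemma}

\begin{proof}
Suppose that $p$ is not good, so that $|z_{j',l}-z_{j,p}|\le2\eta$ for some $j\in G$ and some entry $z_{j',l}$ of $\mathcal Z_p$. We then say that unit $j'$ spoils $p$.

If $l=p$, then $|t_j-t_{j'}|\le\delta/4$ and $|s_j-s_{j'}|\le\delta/4$. By \eqref{eq:radius}, both scales exceed $1/2$, so $j$ and $j'$ are adjacent. Then $j'\in G$, contrary to the definition of $\mathcal Z_p$. Hence $l\ne p$. Comparing imaginary parts and using \eqref{eq:radius}, we get $|ls_{j'}-p|\le2\eta+p|v_j|\le R^{-5}$, and therefore
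\[
|s_{j'}-p/l|\le R^{-5}.
\]

Suppose that the same unit spoils another prime $p'$, at level $l'$. Then
\[
\left|\frac pl-\frac{p'}{l'}\right|\le2R^{-5}<\frac1{9R^2}<\frac1{ll'},
\]
so $pl'=p'l$ and $p$ divides $l$. Since $l$ is odd and $l<3R<3p$, this forces $l=p$, a contradiction. Thus each of the $N$ units spoils at most one prime, and there are at least $2N$ primes in $(R,2R]$.
\end{proof}

\begin{lemma}[Test Functions]\label{lem:test}
Let
\[
E=N^2(3R/\eta)^N(2.2R)^{N+1}(5R/\eta)^{2NR}.
\]
Suppose that $G$ is normalized, $p$ is good, $0\le k<N$, and $K\ge1$ is an integer. Then there is a rational function $\Theta$, with no poles in the closed upper half-plane, such that
\begin{enumerate}[(i)]
\item $\Theta(\zeta)=0$ for all $\zeta\in\mathcal Z_p$;
\item $\Theta(z_{j,p})=(u_j+\ii pv_j)^k$ for all $j\in G$;
\item $|\Theta(z)|\le E\,(2.2R)^K|z+\ii|^{-K-2}$ whenever $\Im z\ge0$.
\end{enumerate}
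\end{lemma}

\begin{proof}
Let $\Pi(z)=\prod_{\zeta\in\mathcal Z_p}(z-\zeta)/(z-\bar\zeta)$, so that $|\Pi|\le1$ in the closed upper half-plane. List the points $z_{j,p}$, $j\in G$, as $\x i_1,\ldots,\xi_n$, where $n\le N$. Let $U$ be the union of the closed discs of radius $\eta$ around these points.

For $z\in U$, \eqref{eq:radius} and \eqref{eq:node} give $|z-\ii p|\le1$. Hence $|z+\ii|\le2R+2\le2.2R$. For $\zeta\in\mathcal Z_p$, we also have $|z-\zeta|\ge\eta$ and $|z-\bar\zeta|\le|z-\zeta|+2\Im z$, so
\[
\left|\frac{z-\bar\zeta}{z-\zeta}\right|\le1+\frac{4R+2}{\eta}\le\frac{5R}{\eta}.
\]
It follows that
\[
g(z)=\frac{(z-\ii p)^k(z+\ii)^{K+N+1}}{\Pi(z)}
\]
is holomorphic near $U$ and satisfies $\max_U|g|\le(2.2R)^{K+N+1}(5R/\eta)^{2NR}$.

Let $q$ be the polynomial that interpolates $g$ at $\xi_1,\ldots,\xi_n$, with repeated nodes treated in the Hermite sense:
\[
q(z)=\sum_{m=1}^ng[\xi_1,\ldots,\xi_m]\prod_{\nu<m}(z-\xi_\nu).
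\]
Each divided difference equals
\[
g[\xi_1,\ldots,\xi_m]=\frac1{2\pi\ii}\oint_{\partial U}\frac{g(z)\,dz}{(z-\xi_1)\cdots(z-\xi_m)}.
\]
The contour has length at most $2\pi\eta N$ and stays at distance at least $\eta$ from every node. Thus $|g[\xi_1,\ldots,\xi_m]|\le N\eta^{1-m}\max_U|g|$. If $\Im z\ge0$, then $|z+\ii|\ge1$ and
\[
|z-\xi_\nu|\le|z+\ii|+2.2R\le3R|z+\ii|.
\]
Therefore
\[
|q(z)|\le N^2(3R/\eta)^N|z+\ii|^{N-1}\max_U|g|.
\]
The function $\Theta(z)=\Pi(z)q(z)(z+\ii)^{-K-N-1}$ has the three required properties.
\end{proof}

\begin{lemma}\label{lem:residue}
Let $\Theta$ be rational, with no poles in the closed upper half-plane, and suppose that $\Theta(z)=O(|z|^{-2})$ at infinity. Then
\[
\int_\R\Theta(x)f(x)\,dx=4\ii\sum_Hs_H\sum_l\sum_{j\in H}\alpha_j\Theta(z_{j,l}),
\]
and the series converges absolutely.
\end{lemma}

\begin{proof}
Cauchy's theorem gives $\int_\R\Theta=0$, so $a_0$ does not contribute. For unit $j$, integrate around the rectangle with vertices $t_j\pm2ns_j$ and $t_j\pm2ns_j+2\ii ns_j$. On this contour, $\sigma((z-t_j)/s_j)$ is bounded uniformly in $n\ge1$, and its residue at $z_{j,l}$ is $2s_j/\pi$. Letting $n\to\infty$ shows that unit $j$ contributes $4\ii a_js_j\sum_l\Theta(z_{j,l})$. The terms of this series are $O(l^{-2})$. Finally, $a_js_j=s_H\alpha_j$ for $j\in H$.
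\end{proof}

We now prove Theorem \ref{thm:moments}.

\begin{proof}
Set
\[
E_1=2N^2(720R)^NE,\qquad K=\lceil5\log(2E_1)\rceil.
\]
These numbers depend only on $N$, and $K\le CNR\log R$. Since $\log(27/22)>1/5$, we have
\begin{equation}\label{eq:K}
E_1(22/27)^K\le1/2.
\end{equation}

\emph{Step 1: choice of a dominant cluster.} Order the clusters as $H_1,H_2,\ldots$ with $s_{H_1}\le s_{H_2}\le\cdots$. Define weights by
\[
\psi(H_1)=1,\qquad\psi(H_{m+1})=\psi(H_m)\min\{s_{H_{m+1}}/s_{H_m},\,3R\}.
\]
Then $1\le\psi(H)\le(3R)^N$. Moreover, for any two clusters $G$ and $H$,
\begin{equation}\label{eq:psi}
\frac{\psi(H)}{\psi(G)}\le\max\left\{\frac{s_H}{s_G},\frac1{3R}\right\}.
\end{equation}
If $H$ comes after $G$, this is immediate. If $H$ comes before $G$, it follows from the inequality $\prod_m\min(\rho_m,3R)\ge\min(\prod_m\rho_m,3R)$, valid for all $\rho_m\ge1$.

Let $G$ maximize $\mm(H)\psi(H)^{-K}$, and change variables so that $G$ is normalized. By \eqref{eq:psi}, for every cluster $H$ and every $l\ge3R$,
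\begin{equation}\label{eq:dominance}
\mm(H)\le\mm(G)\left(\frac{ls_H+1}{3R}\right)^K.
\end{equation}

\emph{Step 2: the poles of high level.} Fix a good prime $p$ and $0\le k<N$, and let $\Theta$ be given by Lemma \ref{lem:test}. For a cluster $H$ and $l\ge3R$, define
\[
g(u,v)=\Theta\big(t_H+s_Hu+\ii ls_H(1+v)\big),
\]
so that $g(u_j,v_j)=\Theta(z_{j,l})$ for $j\in H$. For complex $u,v$ with $|u|,|v|\le1/20$, the argument of $\Theta$ has imaginary part at least $0.9\,ls_H$. Hence $g$ is holomorphic there, and Lemma \ref{lem:test}(iii) gives
\[
|g(u,v)|\le E\,(2.2R)^K\big(0.9(ls_H+1)\big)^{-K-2}.
\]
Apply Lemma \ref{lem:kergin} with $r=1/40$, and then \eqref{eq:dominance}. Since $2.2/(0.9\cdot3)=22/27$ and $0.9^{-2}<2$, we obtain
\[
\bigg|\sum_{j\in H}\alpha_j\Theta(z_{j,l})\bigg|\le2\cdot240^NE\left(\frac{22}{27}\right)^K\frac{\mm(G)}{(ls_H+1)^2}.
\]
We have $\sum_ls_H(ls_H+1)^{-2}\le\int_0^\infty(x+1)^{-2}dx=1$, and there are at most $N$ clusters. Therefore
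\begin{equation}\label{eq:high}
\sum_Hs_H\sum_{l\ge3R}\bigg|\sum_{j\in H}\alpha_j\Theta(z_{j,l})\bigg|\le2N\,240^NE\left(\frac{22}{27}\right)^K\mm(G).
\end{equation}

\emph{Step 3: recovery of the moments.} Consider the polynomial
\[
M_k(y)=\sum_{j\in G}\alpha_j(u_j+\ii yv_j)^k=\sum_{m=0}^k\binom km(\ii y)^m\sum_{j\in G}\alpha_ju_j^{k-m}v_j^m.
\]
By parts (i) and (ii) of Lemma \ref{lem:test}, the levels $l<3R$ contribute exactly $4\ii M_k(p)$ to the right side of Lemma \ref{lem:residue}. By part (iii),
\[
\left|\int_\R\Theta f\right|\le\pi E\,(2.2R)^K\norm{f}_\infty.
\]
Together with \eqref{eq:high}, this gives, for every good $p$ and every $k<N$,
\begin{equation}\label{eq:values}
|M_k(p)|\le2N\,240^NE\left\{(2.2R)^K\norm{f}_\infty+(22/27)^K\mm(G)\right\}.
\end{equation}

By Lemma \ref{lem:primes}, we can interpolate $M_k$, which has degree less than $N$, at $N$ good primes. These are distinct integers in $(0,2R]$, so the coefficients of each Lagrange basis polynomial are at most $(1+2R)^{N-1}$ in absolute value. Hence every coefficient of $M_k$ is at most $N(3R)^N$ times the right side of \eqref{eq:values}. Each moment in the definition of $\mm(G)$ occurs as such a coefficient, multiplied by a number of modulus at least $1$. Thus
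\[
\mm(G)\le E_1\left\{(2.2R)^K\norm{f}_\infty+(22/27)^K\mm(G)\right\}.
\]
By \eqref{eq:K}, it follows that $\mm(G)\le2E_1(3R)^K\norm{f}_\infty$. For an arbitrary cluster $H$, the choice of $G$ gives
\[
\mm(H)\le(3R)^{NK}\mm(G)\le2E_1(3R)^{(N+1)K}\norm{f}_\infty.
\]
The logarithm of the constant is at most $CN^2R\log^2R\le CN^3\log^3(2N)\le CN^4$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:transfer}}
\begin{proof}
Fix $x\in\R^d$ and choose $\theta\in\R^d$ with $w_j^T\theta\ne0$ for all $j$. Since $\sigma$ and $h$ are odd, replacing $(a_j,w_j,b_j)$ by its negative changes neither $f$ nor the sum to be bounded. We may therefore assume that $w_j^T\theta>0$ for all $j$. The function $t\mapsto f(x+t\theta)$ then has the form \eqref{eq:uni}, with
\[
s_j=1/(w_j^T\theta),\qquad t_j=-s_j(w_j^Tx+b_j),
\]
and it is bounded by $\norm{f}_\infty$. Let $H$ be one of its clusters and put $y=-t_H/s_H$. Then
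\[
\sum_{j\in H}a_jh(w_j^Tx+b_j)=\sum_{j\in H}\alpha_jg(u_j,v_j),\qquad g(u,v)=\frac1{1+v}\,h\left(\frac{y-u}{1+v}\right).
\]

Fix a real point $(u^\circ,v^\circ)$ with $|u^\circ|,|v^\circ|\le1/4$, and put $y^\circ=(y-u^\circ)/(1+v^\circ)$. Let $\tilde g$ be obtained from $g$ by replacing $h$ with its Taylor polynomial of degree $N-1$ at $y^\circ$. The functions $g$ and $\tilde g$ have the same derivatives of order less than $N$ at $(u^\circ,v^\circ)$. For complex $u,v$ with $|u-u^\circ|,|v-v^\circ|\le1/4$, we have $|1+v|\ge1/2$ and
\[
\left|\frac{y-u}{1+v}-y^\circ\right|=\frac{|(u-u^\circ)+y^\circ(v-v^\circ)|}{|1+v|}\le1+|y^\circ|.
\]
Hence $\tilde g$ is holomorphic on this polydisc and bounded by $2[h]_N$. Cauchy's estimate gives
\[
|\partial^\beta g(u^\circ,v^\circ)|\le2[h]_N\,|\beta|!\,4^{|\beta|},\qquad|\beta|<N.
\]
By Lemma \ref{lem:kergin}, the contribution of $H$ is at most $2\cdot24^N[h]_N\mm(H)$ in absolute value. Summing over the clusters and applying Theorem \ref{thm:moments} completes the proof.
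\end{proof}

\subsection*{Auxiliary Results}
The following lemma shows that the moments of a cluster control its action on any smooth function. It uses only the definition of $\mm(H)$ and \eqref{eq:radius}.

\begin{lemma}\label{lem:kergin}
Let $H$ be a cluster and let $\mathcal K\subset\R^2$ be the convex hull of the points $(u_j,v_j)$, $j\in H$. Let $0<r\le1$, and let $g$ be a complex-valued $C^N$ function near $\mathcal K$ such that
\[
|\partial^\beta g|\le\Gamma\,|\beta|!\,r^{-|\beta|}\quad\text{on }\mathcal K,\qquad\text{for all }|\beta|<N.
\]
Then
\[
\bigg|\sum_{j\in H}\alpha_jg(u_j,v_j)\bigg|\le(6/r)^N\,\Gamma\,\mm(H).
\]
The hypothesis holds, in particular, if $g$ is holomorphic and bounded by $\Gamma$ on the complex polydisc of radius $r$ around each point of $\mathcal K$.
\end{lemma}

\begin{proof}
The last assertion is Cauchy's estimate. List the points $(u_j,v_j)$, $j\in H$, as $\omega_1,\ldots,\omega_n$, where $n\le N$. We use Kergin interpolation \citep{kergin1980} in the Newton form of \citet{micchelli1980}. It states that the polynomial
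\[
I(\omega)=\sum_{k=0}^{n-1}\int_{\Delta_k}D^kg\Big(\sum_{\nu=1}^{k+1}\lambda_\nu\omega_\nu\Big)[\omega-\omega_1,\ldots,\omega-\omega_k]\,d\lambda
\]
satisfies $I(\omega_\nu)=g(\omega_\nu)$ for all $\nu$. Here $\Delta_k$ is the simplex of nonnegative vectors $(\lambda_1,\ldots,\lambda_{k+1})$ with sum $1$, equipped with the uniform measure of total mass $1/k!$, and $D^kg$ is the $k$th differential.

The polynomial $I$ has total degree less than $N$. By \eqref{eq:radius}, the absolute values of the coefficients of the two coordinates of $\omega-\omega_\nu$ have sum at most $3$. Hence the absolute values of the coefficients of $I$ have sum at most
\[
\sum_{k<N}\frac{3^k}{k!}\,\Gamma\,k!\,r^{-k}\le N(3/r)^N\Gamma\le(6/r)^N\Gamma.
\]
Now write $\sum_j\alpha_jg(u_j,v_j)=\sum_j\alpha_jI(u_j,v_j)$ and bound the sum of each monomial by $\mm(H)$.
\end{proof}

\end{document}
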